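# Semidefinite representations of tensor products of Grassmann manifolds: Lower bounds for generalized Rayleigh-quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a semidefinite program must be if it maximizes the generalized Rayleigh-quotient $\rho_A$ exactly for every $A$, with a fixed feasible set and an objective linear in $A$. On one real Grassmannian $\mathrm{Gr}_{m,n}$, size $2n$ suffices. On the real tensor product $\mathrm{Gr}_{1,2}\otimes\mathrm{Gr}_{m,n}$, which has only one more dimension, size $2\binom nm$ suffices. For this product we prove the lower bound $\binom nm^{\theta/4}$ when $\theta>0$ is fixed, $n$ is large and $2\le m\le n^{2/3-\theta}$, and the lower bound $2^{\Omega(n^{2/3})}$ when $n^{2/3}\le m\le n/2$. We also determine all real and all complex tensor products of Grassmannians whose convex hull has a semidefinite representation of finite size.

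**Key words.** Grassmann manifold, generalized Rayleigh-quotient, sums of eigenvalues, semidefinite extension complexity, sums of squares.

**AMS subject classifications.** 14M15, 14P10, 15A69, 90C22

## 1. Introduction

This paper concerns global solutions of an optimization problem which Curtef, Dirr and Helmke [4] introduced as a common framework for tensor approximation, entanglement measures and subspace clustering.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathrm{Gr}_{m,n}(\mathbb F)$ be the set of orthogonal projectors of rank $m$ on $\mathbb F^n$. Write $\mathrm{Gr}^{\otimes r}_{\mathbb F}(\mathbf m,\mathbf n)$ for the set of all $P_1\otimes\dots\otimes P_r$ with $P_j\in\mathrm{Gr}_{m_j,n_j}(\mathbb F)$. For a self-adjoint matrix $A$, the task is

$$\max\ \rho_A(\mathbf P):=\operatorname{tr}(A\mathbf P)\quad\text{subject to}\quad \mathbf P\in\mathrm{Gr}^{\otimes r}_{\mathbb F}(\mathbf m,\mathbf n).\tag{1.1}$$

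For $r=1$ the maximum is the sum of the $m$ largest eigenvalues of $A$. It is also the value of a small semidefinite program, because

$$\operatorname{conv}\mathrm{Gr}_{m,n}(\mathbb F)=\{Z\mid 0\preceq Z\preceq I,\ \operatorname{tr}Z=m\},\tag{1.2}$$

cf. [13]. For $r\ge2$, the authors of [4] exhibit non-global maxima, point out the difficulty of characterizing the global ones, and develop local methods. We examine how far the convex description (1.2) extends to their setting.

Let $\mathbb S^k$ denote the real symmetric $k\times k$ matrices and $\mathbb S^k_+$ the positive semidefinite ones. For a compact set $X$, let $\operatorname{xc}(X)$ be the least $k$ such that

$$\operatorname{conv}X=\pi(\mathcal L\cap\mathbb S^k_+)\tag{1.3}$$

for an affine subspace $\mathcal L$ and an affine map $\pi$. If no such $k$ exists, put $\operatorname{xc}(X)=\infty$. A representation (1.3) of the constraint set turns (1.1) into a semidefinite program of size $k$, for all $A$ at once.

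Our main object is the smallest extension of the classical case,

$$\mathcal X_{m,n}:=\mathrm{Gr}_{1,2}(\mathbb R)\otimes\mathrm{Gr}_{m,n}(\mathbb R).$$

Its first factor is a circle, so here (1.1) maximizes a sum of eigenvalues over one scalar parameter. We prove the following.

(i) If $\theta>0$, $n\ge24^{2/\theta}$ and $2\le m\le n^{2/3-\theta}$, then
$$\binom nm^{\theta/4}\le\operatorname{xc}(\mathcal X_{m,n})\le2\binom nm.$$

(ii) If $n^{2/3}\le m\le n/2$, then $\operatorname{xc}(\mathcal X_{m,n})\ge2^{\Omega(n^{2/3})}$.

(iii) Suppose $r\ge2$ and $0<m_j<n_j$ for all $j$. Up to the order of the factors, the only products with a finite representation are the sets $\mathcal X_{m,n}$ and the complex products with $\mathbf n=(2,2)$ or $(2,3)$.

Thus one additional parameter rules out every polynomial-size analogue of (1.2). The bounds allow arbitrary real coefficients and assume no symmetry of the representation. They concern exact representations only, see Remark 3.8.

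The closest earlier result is due to Fawzi [6], who settled (iii) for $\mathbb F=\mathbb C$, $r=2$ and $m_1=m_2=1$. His proof builds on Scheiderer's counterexamples to the Helton–Nie conjecture [15]. Their general criteria cover several further cases of (iii). The case that needs a new example is the complex product $\mathrm{Gr}_{1,2}\otimes\mathrm{Gr}_{2,4}$. These criteria exclude representations altogether, and give no bound on the size when one exists.

Superpolynomial bounds on the size are known for combinatorial polytopes, beginning with Lee, Raghavendra and Steurer [11]. Exponential bounds were recently obtained for constraint satisfaction problems [10] and for perfect matchings [12]. We know of no reduction from these problems to $\mathcal X_{m,n}$. For general convex bodies, Fawzi and Safey El Din [7] proved the bound $\sqrt{\log d}$, where $d$ is the algebraic degree of the boundary of the polar. We are not aware of an earlier superpolynomial bound for $\mathcal X_{m,n}$.

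Our approach makes the argument of [6, 15] quantitative. As in those papers, we magnify a representation near a smooth point and obtain sums of squares of polynomials. We observe that each entry of the resulting Gram matrices has low rank as a function of the objective and of the curve along which we magnify. We then construct objectives that force one entry to be a product of many independent signs.

Section 2 contains the magnification argument. Section 3 proves (i) and (ii), and Section 4 proves (iii). A classical fact on matrix pencils is proved in the Appendix.

## 2. Preliminaries

### 2.1. Faces and changes of format

We call $X'\subset X$ a *face* of $X$ if it is the set of maximizers, or of minimizers, of an affine function on $X$.

**Lemma 2.1.** *The number $\operatorname{xc}$ does not increase under affine maps or under passage to a face. For a tensor product of Grassmannians with $0<m_j<n_j$, it does not increase if one*

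(a) *deletes a factor,*

(b) *replaces $(m_j,n_j)$ by $(n_j-m_j,n_j)$, or*

(c) *replaces $(m_j,n_j)$ by $(m',n')$ with $1\le m'\le m_j$ and $1\le n'-m'\le n_j-m_j$.*

*Proof.* An affine map can be composed with $\pi$, and passing to a face adds one equation to $\mathcal L$. For (a), take a normalized partial trace. For (b), apply the linear map $P\mapsto(\operatorname{tr}P/m_j)I-P$ to the $j$-th factor.

For (c), the function $\operatorname{tr}(\operatorname{diag}(I_{m_j-m'},0_{n'},-I)P_j)$ is linear in $P_1\otimes\dots\otimes P_r$. It is maximal exactly when $P_j=I\oplus P'\oplus0$ with $P'\in\mathrm{Gr}_{m',n'}$. Now compress to the middle block. ∎

### 2.2. Factorization

The next lemma is the factorization theorem of [8], in the semialgebraic form used in [6]. For facts on semialgebraic maps we refer to [1].

**Lemma 2.2.** *Let $X$ be compact and semialgebraic, with at least two points, and let $k=\operatorname{xc}(X)<\infty$. There is a semialgebraic map $R:X\to\mathbb S^k$ such that every affine function $f\ge0$ on $X$ satisfies*
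$$f(\xi)=\|Y^{1/2}R(\xi)\|_F^2\qquad(\xi\in X)$$
*for some $Y\in\mathbb S^k_+$.*

*Proof.* Since $k$ is minimal, $\mathcal L$ contains a positive definite matrix. Choose a semialgebraic section $Z:X\to\mathcal L\cap\mathbb S^k_+$ of $\pi$ and put $R=Z^{1/2}$.

If $\min_Xf=0$, strong duality gives $Y\succeq0$ with $f\circ\pi=\operatorname{tr}(Y\,\cdot)$ on $\mathcal L$. This proves the claim for such $f$. For an affine $g$ that is not constant on $X$, the sum of $\max g-g$ and $g-\min g$ is a positive constant. Hence the claim holds for nonnegative constants, and by addition for all $f\ge0$. ∎

### 2.3. Magnification

For positive integers $w_1,\dots,w_d$ and $\sigma\in\mathbb R^d$, write $\varepsilon^w\sigma=(\varepsilon^{w_1}\sigma_1,\dots,\varepsilon^{w_d}\sigma_d)$. In the following, $x$ and $y$ range over finite index sets.

**Proposition 2.3.** *Let $X$ and $k$ be as in Lemma 2.2, and let $\gamma_x:\mathbb R^d\to X$ be semialgebraic maps. There is a dense open set $U\subset\mathbb R^d$ with the following property.*

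*Let $\tau_0\in U$, and let $f_{y,\varepsilon}$ be affine functions, nonnegative on $X$ for small $\varepsilon>0$. Suppose that the $f_{y,\varepsilon}\circ\gamma_x$ are uniformly bounded near $\tau_0$. Suppose also that, for some weights $w$ and an integer $\nu\ge1$, the limits*
$$F_{xy}(\sigma)=\lim_{\varepsilon\to0}\varepsilon^{-2\nu}f_{y,\varepsilon}\big(\gamma_x(\tau_0+\varepsilon^w\sigma)\big)\tag{2.1}$$
*exist for all $\sigma\in\mathbb R^d$. Then there are polynomials $p_{xy}(\sigma)=\sum_\alpha p_{xy,\alpha}\sigma^\alpha$, with coefficients in a Euclidean space, such that*

(a) $\|p_{xy}\|^2=F_{xy}$*;*

(b) *for all $\alpha,\beta$, the matrix $\big[\langle p_{xy,\alpha},p_{xy,\beta}\rangle\big]_{x,y}$ has rank at most $k^2$.*

*Proof.* Let $U$ be a dense open set on which all the semialgebraic maps $R_x=R\circ\gamma_x$ are smooth. Let $R_{x,\alpha}$ be their Taylor coefficients at $\tau_0$. Choose $Y_{y,\varepsilon}$ for $f_{y,\varepsilon}$ by Lemma 2.2.

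On a small closed ball around $\tau_0$, the entries of $Y_{y,\varepsilon}^{1/2}R_x$ are uniformly bounded. They lie in the finite-dimensional space spanned by the entries of $R_x$. All norms on this space are equivalent, so their derivatives of order $\nu+1$ are uniformly bounded too. Taylor's theorem gives, for fixed $\sigma$,
$$\varepsilon^{-\nu}Y_{y,\varepsilon}^{1/2}R_x(\tau_0+\varepsilon^w\sigma)=\sum_{|\alpha|\le\nu}p^\varepsilon_{xy,\alpha}\sigma^\alpha+O(\varepsilon),\qquad p^\varepsilon_{xy,\alpha}=\varepsilon^{w\cdot\alpha-\nu}Y_{y,\varepsilon}^{1/2}R_{x,\alpha}.$$
By (2.1), the polynomials on the right stay bounded at each $\sigma$. By interpolation, their coefficients stay bounded. A subsequence converges for all $x,y$, and its limit satisfies (a).

Moreover,
$$\langle p^\varepsilon_{xy,\alpha},p^\varepsilon_{xy,\beta}\rangle=\varepsilon^{w\cdot(\alpha+\beta)-2\nu}\operatorname{tr}\big(Y_{y,\varepsilon}R_{x,\beta}R_{x,\alpha}\big).$$
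This pairs a $k\times k$ matrix depending on $y$ with one depending on $x$, so it has rank at most $k^2$. The bound persists in the limit. ∎

## 3. The generalized Rayleigh-quotient with one additional parameter

**Theorem 3.1.** *Let $1\le m<n$.*

(i) *One has $\operatorname{xc}(\mathcal X_{m,n})\le2\binom nm$.*

(ii) *If the integers $\ell\ge1$ and $b\ge2$ satisfy $\ell\le m-1$ and $6b\ell^{3/2}\le n-m$, then*
$$\operatorname{xc}(\mathcal X_{m,n})\ge b^{\ell/2}.$$

**Corollary 3.2.** (i) *If $m\ge2$ and $n\ge24m^{3/2}$, then*
$$\operatorname{xc}(\mathcal X_{m,n})\ge\Big(\frac n{24m^{3/2}}\Big)^{(m-1)/2}.$$
*In particular, $\operatorname{xc}(\mathcal X_{m,n})\ge\binom nm^{\theta/4}$ if $\theta>0$, $n\ge24^{2/\theta}$ and $2\le m\le n^{2/3-\theta}$.*

(ii) *If $n\ge24$ and $n^{2/3}\le m\le n/2$, then $\operatorname{xc}(\mathcal X_{m,n})\ge2^{\lfloor(n/24)^{2/3}\rfloor/2}$.*

*Proof.* For (i), take $\ell=m-1$ and $b=\lfloor n/(12m^{3/2})\rfloor$. In the special case, use $n/(24m^{3/2})\ge n^\theta$, $(m-1)/2\ge m/4$ and $n^m\ge\binom nm$. For (ii), take $b=2$ and $\ell=\lfloor(n/24)^{2/3}\rfloor$. ∎

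### 3.1. The upper bound

We combine two known tools. The first is Calderón's theorem [2]: a nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^N$ is a sum of squares of bilinear forms. The second is the additive compound $H^{[m]}$, by which $H\in\mathbb S^n$ acts on $\bigwedge^m\mathbb R^n$. Its eigenvalues are the sums of $m$ eigenvalues of $H$, cf. [14].

*Proof of Theorem 3.1 (i).* Let $N=\binom nm$ and
$$\mathcal Z=\{Z\in\mathbb S^2\otimes\mathbb S^N\mid Z\succeq0,\ \operatorname{tr}Z=1\}.$$
This set contains $uu^\top\otimes\omega\omega^\top$ for all unit vectors $u,\omega$. By Calderón's theorem, a linear function that is nonnegative on these matrices agrees on $\mathbb S^2\otimes\mathbb S^N$ with $\operatorname{tr}(Y\,\cdot)$ for some $Y\succeq0$. By separation, $\mathcal Z$ is their convex hull.

Let $\Gamma:\mathbb S^N\to\mathbb S^n$ be the adjoint of $H\mapsto H^{[m]}$. It maps $\operatorname{conv}\{\omega\omega^\top\}$ onto $\operatorname{conv}\mathrm{Gr}_{m,n}(\mathbb R)$, because the image and the target both have the support function $\lambda_{\max}(H^{[m]})$. Hence $(\mathrm{id}\otimes\Gamma)(\mathcal Z)=\operatorname{conv}\mathcal X_{m,n}$. ∎

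### 3.2. Sums of squares that multiply signs

The lower bound rests on the following phenomenon.

**Example 3.3.** Let $s_1,s_2\in\{\pm1\}$ and let $T$ be large. Up to a relative error $O(1/T)$ in each coefficient,
$$(1+s_1\sigma)^2(1+s_2\sigma/T)^2\approx1+2s_1\sigma+\sigma^2+2s_2\sigma^3/T+\sigma^4/T^2.$$
The right-hand side is affine in the signs. The square root of the left-hand side has leading coefficient $s_1s_2/T$.

Every sum-of-squares decomposition has to multiply the signs in this way. To see this, we separate scales as in the Newton polygon method.

**Lemma 3.4.** *Consider polynomials*
$$F(\sigma)=\sum_{i=0}^\delta h_i^2\sigma^{2i}+2\sum_{i=1}^\delta(s_i+o(1))\,h_{i-1}h_i\,\sigma^{2i-1}$$
*depending on a parameter $T\to\infty$, with $h_i>0$ and fixed signs $s_i$. Assume that $h_i^2/(h_{i-1}h_{i+1})\to\infty$ for $0<i<\delta$. If $p=\sum p_i\sigma^i$ takes values in a fixed Euclidean space and $\|p\|^2=F$, then*
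$$\frac{\langle p_0,p_\delta\rangle}{h_0h_\delta}\longrightarrow s_1s_2\cdots s_\delta.$$

*Proof.* The ratios $\beta_i=h_{i-1}/h_i$ satisfy $\beta_{i+1}/\beta_i\to\infty$. Fix $j\in\{1,\dots,\delta\}$ and put
$$\tilde p(\sigma)=\frac{p(\beta_j\sigma)}{h_{j-1}\beta_j^{j-1}},\qquad\tilde h_i=\frac{h_i\beta_j^i}{h_{j-1}\beta_j^{j-1}}.$$
We have $\tilde h_{j-1}=\tilde h_j=1$ and $\tilde h_i/\tilde h_{i-1}=\beta_j/\beta_i$. So all other $\tilde h_i$ tend to zero, and
$$\|\tilde p(\sigma)\|^2\to\big(\sigma^{j-1}(1+s_j\sigma)\big)^2.$$
In particular, the coefficients of $\tilde p$ are bounded.

Each component of a limit point of $\tilde p$ has degree at most $j$ and is divisible by $\sigma^{j-1}(1+s_j\sigma)$. It is therefore a constant multiple of this polynomial. Comparing the coefficients of $\sigma^{j-1}$ and $\sigma^j$ gives
$$p_j/h_j-s_j\,p_{j-1}/h_{j-1}\to0.$$
Combine these relations for all $j$ and use $\|p_0\|=h_0$. ∎

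We need a family of such polynomials that remains positive when its summands are recombined. Fix $\ell\ge1$ and $b\ge2$, and let $x,y$ range over $\{1,\dots,b\}^\ell$. Define the $b\times b$ matrix $S$ by $S_{aa'}=1$ for $a\ge a'$ and $S_{aa'}=-1$ otherwise. Subtracting consecutive rows shows that $S$ is invertible.

For $T>1$ put
$$\Lambda=T^{2b+2},\qquad c_j=\Lambda^{-j^2},\qquad G(\sigma)=\sum_{j=0}^\ell c_j\sigma^{2j},\qquad e_j(\sigma)=\sqrt{c_{j-1}c_j}\,\sigma^{2j-1}.$$
For $1\le j\le\ell$ and $1\le a\le b$, define polynomials of degree at most $4\ell$ by
$$\begin{aligned}\varphi^y_{j,a}&=T^{2a}e_j^2+2T^ae_j\big(c_{j-1}\sigma^{2j-2}+S_{ay_j}c_j\sigma^{2j}\big),\\ \psi^y_{j,a}&=\varphi^y_{j,a}+\Big(\frac1\ell+\frac5T\Big)G^2,\qquad F_{xy}=\sum_{j=1}^\ell\psi^y_{j,x_j}.\end{aligned}\tag{3.1}$$

**Proposition 3.5.** (a) *For each $T>1$ there is $\kappa>0$ such that, for every $y$ and every set $I$ of $\ell$ pairs $(j,a)$,*
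$$\sum_{(j,a)\in I}\psi^y_{j,a}(\sigma)\ge\kappa(1+\sigma^{4\ell})\qquad(\sigma\in\mathbb R).$$

(b) *Suppose that for each $T$ we have $F_{xy}=\|p_{xy}\|^2$, where the $p_{xy}$ are polynomials with values in a fixed Euclidean space. Then, as $T\to\infty$,*
$$c_\ell^{-1}\big[\langle p_{xy,0},p_{xy,2\ell}\rangle\big]_{x,y}\longrightarrow S^{\otimes\ell}.$$

*Proof.* (a) Fix $\sigma$ and put $z_{j,a}=T^a|e_j|/G$. Then
$$\varphi^y_{j,a}\ge G^2(z_{j,a}^2-2z_{j,a}).$$
For $j<j'$ we have
$$|e_je_{j'}|=\Lambda^{j-j'}(c_j\sigma^{2j})(c_{j'-1}\sigma^{2j'-2})\le G^2/\Lambda.$$
The inequality $z_{j,a}\ge2/T$ implies $|e_j|\ge2G/\sqrt\Lambda$, so it can hold for only one $j$. For that $j$, at most one $a$ gives $z_{j,a}\in[2/T,2)$.

For this exceptional pair, $z^2-2z\ge-1$. For all other pairs, $z^2-2z\ge-4/T$. The sum in (a) is therefore at least
$$\Big(1+\frac{5\ell}T-1-\frac{4\ell}T\Big)G^2\ge\frac{\ell c_\ell^2}T(1+\sigma^{4\ell}).$$

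(b) We read off the coefficients of $F_{xy}$. The polynomial $G^2$ is even. Its coefficient at $\sigma^{4j}$ is $(1+o(1))c_j^2$, and its coefficient at $\sigma^{4j-2}$ is $O(c_{j-1}c_j)$. Since $x_j\ge1$, the polynomial $F_{xy}$ has the form in Lemma 3.4 with $\delta=2\ell$ and
$$h_{2j}\sim c_j,\qquad h_{2j-1}\sim T^{x_j}\sqrt{c_{j-1}c_j},\qquad s_{2j-1}=1,\qquad s_{2j}=S_{x_jy_j}.$$
Furthermore,
$$\frac{h_{2j-1}^2}{h_{2j-2}h_{2j}}\sim T^{2x_j},\qquad\frac{h_{2j}^2}{h_{2j-1}h_{2j+1}}\sim\frac\Lambda{T^{x_j+x_{j+1}}},$$
and both right-hand sides are at least $T^2$. As $c_0=1$, the lemma gives the limit $\prod_jS_{x_jy_j}$. ∎

### 3.3. The lower bound

We realize the polynomials $\psi^y_{j,a}$ as first-order perturbations of eigenvalues. The next lemma allows us to do so with blocks of size $O(\sqrt\ell)$, which accounts for the exponent $3/2$ in Theorem 3.1. It belongs to the classical theory of determinantal plane curves, cf. [5], and is proved in the Appendix.

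**Lemma 3.6.** *For every $K\ge3$ there is a real symmetric $K\times K$ pencil $B(\tau)=B_1+\tau B_2$ with the following properties. Its smallest eigenvalue $\lambda(\tau)$ is simple for all real $\tau$. If $v(\tau)$ is a corresponding unit eigenvector, then the functions $v(\tau)^\top Cv(\tau)$, $C\in\mathbb S^K$, form a space of dimension $K(K+1)/2$.*

Since the eigenvalue is simple, $\lambda$ and $vv^\top$ are analytic on $\mathbb R$. They are also semialgebraic.

*Proof of Theorem 3.1 (ii).* Put $K=\lceil3\sqrt\ell\rceil$ and $D=4\ell+1$. Then $K(K+1)/2\ge4\ell+1$.

**Step 1. A face.** Let $m_0=\ell+1$ and $n_0=D+1+b\ell K$. We have $m_0\le m$ and
$$n_0-m_0=b\ell K+3\ell+1\le6b\ell^{3/2}\le n-m.$$
By Lemma 2.1, it suffices to treat $\mathcal X_{m_0,n_0}$. Write its points as $uu^\top\otimes\tilde P$, with $u\in\mathbb R^2$ a unit vector, and split $\mathbb R^{n_0}=\mathbb R^{D+1}\oplus\mathbb R^{b\ell K}$.

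Let $\xi_0,\dots,\xi_D$ be the coordinates of the first summand, and define
$$L(u)\xi=(u_2\xi_{i-1}-u_1\xi_i)_{i=1}^D.$$
The kernel of $L(u)$ is $\mathbb R\zeta(u)\oplus\mathbb R^{b\ell K}$, where $\zeta(u)=(u_1^D,u_1^{D-1}u_2,\dots,u_2^D)$. Let $E(u)$ be the projector of $\mathbb R^{D+1}$ onto $\mathbb R\zeta(u)$.

The function $\operatorname{tr}(L(u)^\top L(u)\tilde P)$ is linear in $uu^\top\otimes\tilde P$ and nonnegative. It vanishes exactly when the range of $\tilde P$ lies in $\ker L(u)$. On this face, $\operatorname{tr}((I_{D+1}\oplus0)\tilde P)\le1$, with equality exactly on
$$X=\{uu^\top\otimes(E(u)\oplus P)\mid\|u\|=1,\ P\in\mathrm{Gr}_{\ell,b\ell K}(\mathbb R)\}.$$
Thus $k:=\operatorname{xc}(X)\le\operatorname{xc}(\mathcal X_{m,n})$.

The points with $u=(1,\tau)/\sqrt{1+\tau^2}$ are dense in $X$, and we denote them by $(\tau,P)$. Put $W(\tau)=\sum_{i=0}^D\tau^{2i}$. Inspection of the matrix entries shows that
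$$f(\tau,P)=\frac1{1+\tau^2}\Big(\frac{q(\tau)}{W(\tau)}+\operatorname{tr}(H(\tau)P)\Big)\tag{3.2}$$
is a linear function on $X$, for every polynomial $q$ of degree at most $2D+2$ and every symmetric matrix polynomial $H$ of degree at most $2$.

**Step 2. Curves and base point.** Divide $\mathbb R^{b\ell K}$ into blocks of size $K$, indexed by the pairs $(j,a)$. Take $B,\lambda,v$ from Lemma 3.6. Let $P_x(\tau)$ be block diagonal, with $v(\tau)v(\tau)^\top$ in the $\ell$ blocks $(j,x_j)$ and zero in the others. Put $\gamma_x(\tau)=(\tau,P_x(\tau))$, and let $U$ be the set given by Proposition 2.3.

Among the analytic functions $v^\top Cv$, choose $4\ell+1$ linearly independent ones. Their Wronskian is nonzero at some $\tau_0\in U$. Write $t=\tau-\tau_0$. There is then a linear map $\psi\mapsto C(\psi)\in\mathbb S^K$ on the polynomials of degree at most $4\ell$ such that
$$v(\tau)^\top C(\psi)v(\tau)=\psi(t)+O(\|\psi\|\,|t|^{4\ell+1})\qquad(|t|\le1).\tag{3.3}$$

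**Step 3. Cancelling the unperturbed eigenvalue.** Let $q_0$ be the Taylor polynomial of $\ell\lambda W$ of degree $2D+1$ at $\tau_0$. The quotient $(\ell\lambda W-q_0)/t^{2D+2}$ is continuous on $\mathbb R$. It tends to zero at infinity, because $\lambda(\tau)=O(|\tau|)$. Let $c_*$ bound its absolute value, and put
$$q=-q_0+(c_*+1)t^{2D+2},\qquad g=q/W+\ell\lambda.$$
Then
$$t^{2D+2}\le Wg\le(2c_*+1)\,t^{2D+2}\qquad(\tau\in\mathbb R).\tag{3.4}$$

**Step 4. Nonnegative objectives.** Fix $T>1$. For $0<\varepsilon\le1$ put
$$\eta=\varepsilon^{4\ell+2},\qquad C^y_{j,a}=C\big(\varepsilon^{4\ell}\psi^y_{j,a}(\cdot/\varepsilon)\big),\qquad H(\tau)=\bigoplus_{(j,a)}\big(B(\tau)+\eta C^y_{j,a}\big).$$
The matrices $C^y_{j,a}$ are bounded independently of $\varepsilon$. Let $f_{y,\varepsilon}$ be the function (3.2) with this $H$ and with $q$ from Step 3. We claim that $f_{y,\varepsilon}\ge0$ on $X$ for small $\varepsilon$. Recall that $\operatorname{tr}(HP)$ is at least the sum of the $\ell$ smallest eigenvalues of $H$.

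For $|t|\le1$, the gap above $\lambda(\tau)$ in the spectrum of $B(\tau)$ is bounded below. For small $\varepsilon$, the $b\ell$ smallest eigenvalues of $H(\tau)$ are therefore
$$\lambda+\eta\,v^\top C^y_{j,a}v+O(\eta^2),$$
one from each block, uniformly in $t$. The $\ell$ smallest correspond to some set $I$ of $\ell$ pairs. By (3.3) and Proposition 3.5 (a),
$$(1+\tau^2)f_{y,\varepsilon}\ge g+\eta\big(\kappa\varepsilon^{4\ell}+\kappa t^{4\ell}-c|t|^{4\ell+1}-c\eta\big),$$
where $c>0$ is independent of $t$ and $\varepsilon$. The right-hand side is nonnegative if $|t|\le t_0:=\min(1,\kappa/c)$ and $\varepsilon^2\le\kappa/c$.

For $|t|\ge t_0$, we use $H\succeq(\lambda-O(\eta))I$, which holds uniformly on $\mathbb R$. It gives $(1+\tau^2)f_{y,\varepsilon}\ge g-O(\eta)$. By (3.4), $g$ has a positive lower bound on this range. The claim follows.

**Step 5. The rank.** Along $\gamma_x$ we have
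$$(1+\tau^2)f_{y,\varepsilon}(\gamma_x(\tau))=g+\eta\sum_{j=1}^\ell v^\top C^y_{j,x_j}v.$$
At $t=\varepsilon\sigma$, by (3.1), (3.3) and (3.4), this equals
$$O(\varepsilon^{8\ell+4})+\varepsilon^{8\ell+2}\big(F_{xy}(\sigma)+O(\varepsilon)\big).$$
Apply Proposition 2.3 to the uniformly bounded functions $(1+\tau_0^2)f_{y,\varepsilon}$, with $w=1$ and $\nu=4\ell+1$. For every $T>1$ we obtain polynomials $p_{xy}$ with values in $\mathbb R^{k\times k}$ such that $\|p_{xy}\|^2=F_{xy}$ and
$$\operatorname{rank}\big[\langle p_{xy,0},p_{xy,2\ell}\rangle\big]_{x,y}\le k^2.$$
Now let $T\to\infty$. Proposition 3.5 (b) yields $b^\ell=\operatorname{rank}S^{\otimes\ell}\le k^2$. ∎

**Remark 3.7.** The objectives $f_{y,\varepsilon}$ are generalized Rayleigh-quotients restricted to a face, with no condition on the rank of $A$. The theorem makes no claim about programs designed only for the rank-one matrices $A$ that arise in tensor approximation.

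**Remark 3.8.** Exactness is essential. Let $Q_1,\dots,Q_J$ be equally spaced on the circle $\mathrm{Gr}_{1,2}(\mathbb R)$. Maximize $\sum_i\operatorname{tr}(A(Q_i\otimes Z_i))$ subject to
$$0\preceq Z_i\preceq(\operatorname{tr}Z_i/m)I,\qquad\sum_i\operatorname{tr}Z_i=m.$$
By (1.2), this program of size $2nJ$ solves (1.1) with $P_1$ restricted to the $Q_i$. For fixed $P_2$, the function $\rho_A$ is affine on the circle. Hence the error is at most $\pi^2(\max\rho_A-\min\rho_A)/(4J^2)$.

## 4. The remaining formats

By Lemma 2.1 (b), we may assume $m_j\le n_j/2$.

**Theorem 4.1.** *Let $r\ge2$, $1\le m_j\le n_j/2$ and $n_1\le\dots\le n_r$. Then $\operatorname{xc}(\mathrm{Gr}^{\otimes r}_{\mathbb F}(\mathbf m,\mathbf n))$ is finite if and only if $r=2$ and one of the following holds:*

(i) *$\mathbb F=\mathbb R$ and $n_1=2$;*

(ii) *$\mathbb F=\mathbb C$, $n_1=2$ and $n_2\le3$.*

We first treat the minimal excluded formats. The next lemma is an instance of [6, Theorems 2 and 3]. We include the short derivation from Proposition 2.3.

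**Lemma 4.2.** *Over either field, $\operatorname{xc}$ is infinite for $\mathrm{Gr}_{1,2}^{\otimes3}$ and for $\mathrm{Gr}_{1,3}\otimes\mathrm{Gr}_{1,3}$.*

*Proof.* Parametrize each factor by the projector onto a vector whose last coordinate is $1$, and let $z$ collect all the other coordinates. In the two cases consider, respectively,
$$F=1+|z_1z_2|^2+|z_1z_3|^2+|z_2z_3|^2-4\operatorname{Re}(z_1z_2z_3),$$
$$F=\sum_{i\bmod3}|x_i|^2\big(2|y_i|^2+|y_{i+1}|^2\big)-\Big|\sum_ix_iy_i\Big|^2\qquad(x_3=y_3=1).$$
For real arguments, these polynomials are nonnegative and are not sums of squares [3]. For complex arguments, nonnegativity follows by taking absolute values, and restriction to real points excludes a sum of squares.

Divide $\varepsilon^4F((z-z_0)/\varepsilon)$ by the product of the squared lengths of the parametrizing vectors. For every $z_0$, the result is a nonnegative linear function on the tensor product, bounded as $\varepsilon\to0$. If $\operatorname{xc}$ were finite, Proposition 2.3 (a) would make $F$ a sum of squares. ∎

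**Proposition 4.3.** *For $m=1,2$, one has $\operatorname{xc}(\mathrm{Gr}_{1,2}(\mathbb C)\otimes\mathrm{Gr}_{m,4}(\mathbb C))=\infty$.*

The case $m=1$ is due to Fawzi [6]. The following argument covers both cases.

*Proof.* Identify $\mathbb R^3$ with the traceless Hermitian $2\times2$ matrices, so that unit vectors have eigenvalues $\pm1$. Then $\mathrm{Gr}_{1,2}(\mathbb C)=\{(I+\xi)/2\mid\xi\in S^2\}$.

On $\mathbb C^4=\operatorname{Sym}^3\mathbb C^2$, let $J(\xi)$ be the restriction of
$$\xi\otimes I\otimes I+I\otimes\xi\otimes I+I\otimes I\otimes\xi.$$
For $\xi\in S^2$ its eigenvalues are $3,1,-1,-3$. Let $P_m(\xi)$ be the spectral projector for the $m$ largest ones. Maximizing the linear function $\operatorname{tr}(J(\xi)P)$ gives the face
$$X=\{\tfrac12(I+\xi)\otimes P_m(\xi)\mid\xi\in S^2\}.$$

For $e\in S^2$ and $s=\langle e,\xi\rangle$, a computation in the eigenbasis of $\xi$ gives
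$$\operatorname{tr}(J(e)P_m(\xi))=(m+2)s,$$
$$\operatorname{tr}(P_1(e)P_1(\xi))=\frac{(1+s)^3}8,\qquad\operatorname{tr}(P_1(e)P_2(\xi))=\frac{2+3s-s^3}4.$$
Taking odd parts in $e$ shows that $\langle e,\xi\rangle^3$ is a linear function of $P_m(\xi)$. So is every cubic form in $\xi$. The first tensor factor multiplies these forms by $1,\xi_1,\xi_2,\xi_3$. Since $\|\xi\|=1$, every polynomial of degree at most four on $S^2$ is a linear function on $X$.

Let $z=\alpha+i\beta$ be a stereographic coordinate on $S^2$. The functions $1,z,\bar z,|z|^2$, divided by $1+|z|^2$, are affine in $\xi$. Hence $h(z)/(1+|z|^2)^4$ is linear on $X$ for every real-valued polynomial $h$ of degree at most four in each of $z$ and $\bar z$. This applies to all translates $h_\varepsilon(z-z_0)$ of
$$h_\varepsilon(z)=\alpha^2|z|^4+\beta^4+\varepsilon^6\beta^2-3\varepsilon^2\alpha^2\beta^2.$$
By $\alpha^2|z|^4\ge\alpha^6$ and the arithmetic-geometric mean inequality, $h_\varepsilon\ge0$. Moreover,
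$$\varepsilon^{-12}h_\varepsilon(\varepsilon^2\sigma_1+i\varepsilon^3\sigma_2)\to\sigma_1^6+\sigma_2^4+\sigma_2^2-3\sigma_1^2\sigma_2^2.$$
The limit is a dehomogenization of Motzkin's form, which is not a sum of squares, cf. [3]. Proposition 2.3 (a), with $w=(2,3)$ and $\nu=6$, shows that $\operatorname{xc}(X)=\infty$. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 4.1.* In case (i), Theorem 3.1 gives a representation. In case (ii), both ranks are one. The convex hull then consists of the positive semidefinite matrices of trace one with positive semidefinite partial transpose [9, 16].

Conversely, if $r\ge3$, or if $r=2$ and $n_1\ge3$, Lemma 2.1 reduces the format to one in Lemma 4.2. There remains the complex case with $r=2$, $n_1=2$ and $n_2\ge4$. Here Lemma 2.1 reduces the second factor to $\mathrm{Gr}_{1,4}$ if $m_2=1$, and to $\mathrm{Gr}_{2,4}$ if $m_2\ge2$. Proposition 4.3 applies. ∎

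**Resume.** Beyond the classical case, the only infinite family with exact semidefinite representations is $\mathcal X_{m,n}$. For fixed $\theta>0$ and $2\le m\le n^{2/3-\theta}$, its optimal size is $\binom nm^{\Theta(1)}$ as $n\to\infty$. For $m=\lfloor n/2\rfloor$, our bounds $2^{\Omega(n^{2/3})}$ and $2^{O(n)}$ do not match, and the true order remains open.

## 5. Appendix

*Proof of Lemma 3.6.* In the projective space of complex symmetric $K\times K$ matrices, the hypersurface $\det=0$ is smooth outside the locus of corank at least two. This locus has codimension three in the ambient space. By Bertini's theorem, a general plane misses it and meets the hypersurface transversally.

Real triples $(B_0,B_1,B_2)$ with $B_0\succ0$ are Zariski dense, so one of them spans such a plane. After a congruence, $B_0=I$. We draw two conclusions.

- All eigenspaces of $B_2$ and of $B(\tau)$, $\tau\in\mathbb C$, are one-dimensional. In particular, $B(\tau)$ has simple eigenvalues for real $\tau$.
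- The polynomial $\chi(\mu,\tau)=\det(\mu I-B(\tau))$ of degree $K$ is irreducible, since it defines a smooth projective plane curve.

Suppose that $C\in\mathbb S^K$ satisfies $v(\tau)^\top Cv(\tau)=0$ for all real $\tau$. We must show that $C=0$.

At $\mu=\lambda(\tau)$, the adjugate of $\mu I-B(\tau)$ is a multiple of $vv^\top$. So $\operatorname{tr}(C\operatorname{adj}(\mu I-B(\tau)))$ has infinitely many zeros in common with $\chi$. Its degree is less than $K$, hence it vanishes identically. Expanding the resolvent at $\mu=\infty$ gives
$$\operatorname{tr}(CB(\tau)^i)=0\qquad(i\ge0,\ \tau\in\mathbb C).\tag{5.1}$$

Let $B$ be a complex symmetric matrix with one-dimensional eigenspaces. Its commutant is the $K$-dimensional space of polynomials in $B$, all of which are symmetric. Thus $\Omega\mapsto[B,\Omega]$ is injective on skew-symmetric matrices. Its image lies in the space of symmetric matrices that are trace-orthogonal to all powers of $B$. Both spaces have dimension $K(K-1)/2$, so they coincide.

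By (5.1), for each $\tau\in\mathbb C$ there is therefore a unique skew-symmetric $\Omega(\tau)$ with
$$C=[B(\tau),\Omega(\tau)].$$
Cramer's rule shows that $\Omega$ is entire. Since $B(\tau)/\tau\to B_2$ and $[B_2,\cdot\,]$ is injective on skew-symmetric matrices, $\Omega(\tau)=O(1/|\tau|)$ at infinity. Liouville's theorem gives $\Omega=0$, and so $C=0$. ∎
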